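\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\BRev}{\textup{\textsc{BRev}}}
\newcommand{\DRev}{\textup{\textsc{DRev}}}
\newcommand{\SRev}{\textup{\textsc{SRev}}}

\title{Bayesian versus Dominant-Strategy Revenue with Finite Types:\\
a Short Proof of the Virtual-Value Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

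\begin{abstract}
A seller offers $m$ items to $n$ additive buyers whose types are independent
and finitely supported. Let $\BRev$, $\DRev$ and $\SRev$ be the optimal
revenues of Bayesian auctions, of dominant-strategy auctions and of separate
selling. \citet{zuo} characterized the equality $\BRev=\DRev$ through the
virtual values that arise from linear programming duality.

We give short, complete proofs of this characterization and of its
consequences for identical buyers.
\begin{enumerate}
  \item $\BRev=\DRev$ if and only if an optimal dominant-strategy auction is
  induced by agent-independent virtual values. A buyer's values may be
  correlated across items. The proof consists of one identity and one
  application of duality, and no dual solution has to be regularized.
  \item If $n\ge2$ buyers are identically distributed and the items are
  independent, then $\BRev=\DRev$ implies that separate selling is optimal.
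  The original statement assumes $n\ge3$ and i.i.d.\ values with $0$ in the
  support, and its argument rests on a lemma whose proof is omitted.
  \item If $n\ge2$ and all values are i.i.d., then equality of any two of the
  three revenues implies equality of all three. The one further implication
  needed here is known from \citet{mikami}, and we include a proof that
  follows the same plan.
\end{enumerate}
\end{abstract}

\section{Introduction}

The main theorem of \citet[Theorem~4.1]{zuo} rests on the observation that a
Bayesian dual solution is a dominant-strategy dual solution that ignores the
other buyers. The original proof builds both duals, modifies optimal
solutions of each until they are ``regular'', and translates solutions in both
directions. We keep the observation and drop these steps. Individual
rationality and nonnegativity of payments are both incentive constraints
involving the zero type. Once they are written that way, the Lagrange
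multipliers are regular from the start. The theorem then follows from a single
formula, $\BRev=\min_\lambda W(\lambda)$.

For identical buyers, we look only at the menu a buyer faces when all her
opponents report the same type. One closed chain of inequalities then shows
that the positive parts of the virtual values are Myerson's. This replaces the
three-buyer deviation argument of \citet[Theorem~5.2]{zuo} and the unproved
Lemma~5.3 on which it depends.

\paragraph{Earlier work}
Reading multipliers as flows, with a null type for individual rationality, is
due to \citet{cdw}. Lemmas~\ref{lem:identity} and~\ref{lem:bayes} are versions
of their duality, and we prove both. Flows that depend on the opponents'
reports also appear in \citet{zuo} and \citet{jpw}. \citet{yao} showed for two
items, $n\ge2$ and i.i.d.\ two-point values that $\BRev=\DRev$ exactly when
separate selling is optimal. \citet{mikami} determines when separate selling is
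optimal for independent finite-support items and identical buyers. Both
\citet{mikami} and \citet{yin} quote the implication from $\BRev=\DRev$ to
separate selling under the original hypotheses, and we know of no earlier
proof under those of Theorem~\ref{thm:item}.

\paragraph{Roadmap}
Section~\ref{sec:notation} fixes the model and Section~\ref{sec:dual} sets up
virtual values. The characterization is proved in Section~\ref{sec:char}.
Section~\ref{sec:iid} treats identical buyers, with two auxiliary proofs left
to Section~\ref{sec:missing}. The only outside tool is linear programming
duality.

\section{Notations}\label{sec:notation}

Subscripts index buyers and superscripts index items. We write
$y_+=\max(y,0)$, taken coordinatewise for vectors.

\subsection{Direct Auctions}

Buyer $i$ draws her type from a distribution $\mu_i$ on a finite set
$\V_i\subset\R_+^m$, independently of the others. Put $\V=\prod_i\V_i$ and
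$\mu=\prod_i\mu_i$. As in \citet{zuo}, $0\in\V_i$ and every nonzero type has
positive probability. The zero type may have probability zero.\footnote{Adding
it changes no optimal revenue: allocate nothing and charge nothing at the new
profiles.}

An \emph{auction} specifies, for every $\bv\in\V$, allocations
$x_i(\bv)\in[0,1]^m$ with $\sum_i x_i^j(\bv)\le1$ and payments
$p_i(\bv)\ge0$. Its revenue is $\E\sum_ip_i(\bv)$.

A \emph{menu} for buyer $i$ is a pair of maps $X:\V_i\to[0,1]^m$ and
$P:\V_i\to\R$. What type $s$ loses by reporting $t$ is
\[
  D(s,t)=s\cdot\bigl(X(s)-X(t)\bigr)-P(s)+P(t).
\]
The menu is \emph{truthful} if it is incentive compatible ($D\ge0$), is
individually rational ($t\cdot X(t)\ge P(t)$), and has $P\ge0$. These three
conditions are equivalent to
\begin{equation}\label{eq:truthful}
  P(0)=0\qquad\text{and}\qquad D(s,t)\ge0\ \text{ for all }s,t.
\end{equation}
Indeed, individual rationality and $P\ge0$ force $P(0)=0$. Conversely, when
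$P(0)=0$, the constraint $D(0,t)\ge0$ says $P(t)\ge0$, and $D(t,0)\ge0$ gives
$t\cdot X(t)-P(t)\ge t\cdot X(0)\ge0$.

\subsection{Bayesian and Dominant-Strategy Implementations}

An auction is \emph{BIC} if every interim menu
$t\mapsto\E_{\bv_{-i}}(x_i,p_i)(t,\bv_{-i})$ is truthful. It is \emph{DSIC} if
the menu $t\mapsto(x_i,p_i)(t,\bv_{-i})$ is truthful for every $i$ and
$\bv_{-i}$. So these terms include interim and ex-post individual rationality,
respectively. The optimal revenues $\BRev$ and $\DRev$ are values of feasible,
bounded linear programs and are attained. Averaging preserves
\eqref{eq:truthful}, so $\BRev\ge\DRev$.

\subsection{Separate Selling}

$\SRev$ is the revenue from running an optimal single-item auction for each
item. It is needed only from Section~\ref{sec:iid} on, where these auctions
are the DSIC auctions of Lemma~\ref{lem:myerson}. Thus $\DRev\ge\SRev$.

\section{Dual Programs and Virtual Values}\label{sec:dual}

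A \emph{flow} for buyer $i$ is a map $\lambda:\V_i\times\V_i\to\R_+$ with
\begin{equation}\label{eq:flow}
  \sum_s\bigl(\lambda(t,s)-\lambda(s,t)\bigr)=\mu_i(t)
  \qquad\text{for all }t\ne0.
\end{equation}
It defines the vectors
\begin{equation}\label{eq:vv}
  \Phi(t)=\mu_i(t)\,t+\sum_s\lambda(s,t)(t-s),
  \qquad
  \varphi(t)=\Phi(t)/\mu_i(t)\quad\text{if }\mu_i(t)>0.
\end{equation}
We call $\varphi^j(t)$ the \emph{virtual value} of type $t$ for item $j$. Note
that $\Phi(0)\le0$.

\begin{lemma}[Revenue Identity]\label{lem:identity}
For every flow and every menu with $P(0)=0$,
\[
  \E P+\sum_{s,t}\lambda(s,t)D(s,t)=\sum_t\Phi(t)\cdot X(t).
\]
In particular, a truthful menu satisfies $\E P\le\E[\varphi\cdot X]$.
\end{lemma}

\begin{proof}
On the left, the coefficient of $P(t)$ for $t\ne0$ is
$\mu_i(t)-\sum_s(\lambda(t,s)-\lambda(s,t))$, which is zero. The coefficient
of $X(t)$ is $\sum_s(\lambda(t,s)\,t-\lambda(s,t)\,s)$. This is $\Phi(t)$, by
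\eqref{eq:flow} if $t\neq0$ and trivially if $t=0$. For the inequality use
$D\ge0$, and also $\Phi(0)\le0$ if $\mu_i(0)=0$.
\end{proof}

\subsection{Dominant-Strategy Implementation}

A \emph{system} $\Lambda$ chooses a flow for each buyer $i$ and each
$\bv_{-i}$. Write $\Phi_i(\bv)$ and $\varphi_i(\bv)$ for the vectors
\eqref{eq:vv} of type $v_i$ under that flow, and set
\begin{equation}\label{eq:W}
  W(\Lambda)
  =\sum_{\bv}\sum_j\max_i\bigl(\mu_{-i}(\bv_{-i})\,\Phi_i^j(\bv)\bigr)_+
  =\E\sum_j\max_i\varphi_i^j(\bv)_+ .
\end{equation}
The two expressions agree because a profile of probability zero contributes
nothing to the first: there, each buyer $i$ has $\mu_{-i}(\bv_{-i})=0$ or
$v_i=0$. Applying Lemma~\ref{lem:identity} to each menu of a DSIC auction gives
\begin{equation}\label{eq:weak}
  \E\sum_ip_i(\bv)\ \le\ \E\sum_i\varphi_i(\bv)\cdot x_i(\bv)\ \le\ W(\Lambda).
\end{equation}

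\begin{definition}\label{def:induce}
The virtual values of $\Lambda$ \emph{induce} a DSIC auction if equality holds
throughout \eqref{eq:weak}. They are \emph{agent-independent} if each buyer's
flow is the same for all $\bv_{-i}$. In that case we identify $\Lambda$ with a
tuple of flows $\lambda=(\lambda_1,\dots,\lambda_n)$.
\end{definition}

Thus $\Lambda$ induces an optimal auction exactly when $W(\Lambda)=\DRev$, and
then it induces every optimal auction. An induced auction has two properties:
\begin{itemize}
  \item[(T1)] the inequality of Lemma~\ref{lem:identity} is an equality for the
  menu offered at each $\bv_{-i}$ of positive probability;
  \item[(T2)] at each profile of positive probability, the allocation maximizes
  the virtual welfare $\sum_i\varphi_i(\bv)\cdot x_i(\bv)$.
\end{itemize}

\paragraph{Agreement with the original definition}
\citet{zuo} takes virtual values from a regular optimal solution of the dual
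of the DSIC program. That dual minimizes $\sum_{\bv,j}\xi^j(\bv)$ over
$\zeta,\eta,\xi\ge0$ subject to the following, for $\bv=(t,\bv_{-i})$:
\begin{align*}
  \eta_i(\bv)\,t^j+\sum_s\bigl(\zeta_i(t,s;\bv_{-i})\,t^j
     -\zeta_i(s,t;\bv_{-i})\,s^j\bigr)&\le\xi^j(\bv),\\
  \eta_i(\bv)+\sum_s\bigl(\zeta_i(t,s;\bv_{-i})
     -\zeta_i(s,t;\bv_{-i})\bigr)&\ge\mu(\bv).
\end{align*}
Regularity means that $\eta_i(\bv)=\mu_{-i}(\bv_{-i})\ind{t=0}$, that the
second line is an equality, and that the left side of the first line vanishes
when $\mu_{-i}(\bv_{-i})=0$. Substitute $\zeta_i=\mu_{-i}(\bv_{-i})\lambda$.
The second line becomes \eqref{eq:flow}, its case $t=0$ following by
summation. The left side of the first line becomes
$\mu_{-i}(\bv_{-i})\Phi_i^j(\bv)$, so the best $\xi$ has objective value
$W(\Lambda)$. Regular optimal solutions therefore correspond to systems with
$W(\Lambda)=\DRev$. The virtual values are the same, and so is the meaning of
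agent-independence.

\subsection{Bayesian Implementation}

\begin{lemma}[Bayesian Duality]\label{lem:bayes}
$\BRev=\min_\lambda W(\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_n)$
ranges over tuples of flows.
\end{lemma}

\begin{proof}
Take as variables a feasible allocation rule $x$ and unrestricted reals
$P_i(t)$ for $t\ne0$. Put $P_i(0)=0$ and
$X_i(t)=\E_{\bv_{-i}}x_i(t,\bv_{-i})$, and let $D_i$ belong to the menu
$(X_i,P_i)$. By \eqref{eq:truthful}, $\BRev$ is the maximum of $\sum_i\E P_i$
subject to $D_i\ge0$; a solution becomes an auction by charging
$p_i(\bv)=P_i(v_i)$. Linear programming duality gives
\[
  \BRev=\min_{\lambda\ge0}\ \sup_{x,P}\
  \sum_i\Bigl(\E P_i+\sum_{s,t}\lambda_i(s,t)D_i(s,t)\Bigr).
\]
The supremum is infinite unless the coefficient of every $P_i(t)$ with
$t\neq0$ vanishes, that is, unless every $\lambda_i$ is a flow. For flows,
Lemma~\ref{lem:identity} turns the sum into
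$\sum_{\bv}\sum_i\mu_{-i}(\bv_{-i})\,\Phi_i(v_i)\cdot x_i(\bv)$. Maximizing
separately for each profile and item gives $W(\lambda)$.
\end{proof}

\section{Characterization}\label{sec:char}

\begin{theorem}[{\citealp[Theorem~4.1]{zuo}}]\label{thm:main}
For additive buyers with independent, finitely supported types, $\BRev=\DRev$
if and only if some optimal DSIC auction is induced by agent-independent
virtual values.
\end{theorem}

\begin{proof}
The second condition says that $W(\lambda)=\DRev$ for some tuple of flows
$\lambda$. Since $\min_\lambda W(\lambda)=\BRev\ge\DRev$, such a tuple exists
exactly when $\BRev=\DRev$.
\end{proof}

The theorem remains true if only the numbers $\varphi_i(\bv)$, and not the
flows, are required to be independent of $\bv_{-i}$. In that case give each
buyer, at all profiles, the flow she has at one $\bv_{-i}$ of positive
probability. This changes neither the virtual values nor $W$.

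\section{The I.I.D.\ Setting}\label{sec:iid}

From now on all $nm$ values are independent, and the values for item $j$ have
a common distribution with finite support $A^j$ and largest point $h^j$. A
\emph{type} is an element of $\prod_jA^j$, so it has positive
probability.\footnote{If $0$ is not a type, we extend each truthful menu by
$X(0)=0$ and $P(0)=0$, so that Section~\ref{sec:dual} applies.} The values are
\emph{i.i.d.}\ if the distribution is also the same for all items.

\begin{corollary}\label{cor:three}
For $n\ge2$ buyers and i.i.d.\ values of finite support, if two of $\BRev$,
$\DRev$ and $\SRev$ are equal, then all three are equal.
\end{corollary}

This contains \citet[Corollary~5.1]{zuo}. The main step is the next theorem,
which contains \citet[Theorem~5.2]{zuo}. Virtual values are
\emph{item-independent} if $\varphi^j(t)_+$ depends only on $t^j$. We write
$\rho^j$ for Myerson's ironed virtual value for item $j$, recalled in
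Lemma~\ref{lem:myerson}.

\begin{theorem}\label{thm:item}
Let $n\ge2$ buyers be identically distributed, with finitely supported values
that are independent across items. Suppose that an optimal DSIC auction is
induced by agent-independent virtual values. Then it is induced by a single
flow, shared by all buyers, for which
\[
  \varphi^j(t)_+=\rho^j(t^j)_+\qquad\text{for every type $t$ and item $j$.}
\]
These virtual values are item-independent, and $\BRev=\DRev=\SRev$.
\end{theorem}

The corollary has three cases.
\begin{itemize}
  \item If $\BRev=\DRev$, apply Theorems~\ref{thm:main} and~\ref{thm:item}.
  \item If $\BRev=\SRev$, use $\BRev\ge\DRev\ge\SRev$.
  \item If $\DRev=\SRev$, apply Proposition~\ref{prop:converse}.
\end{itemize}

We use the single-item theory of \citet{myerson} in its finite-support form
\citep{elkind}. A proof is included in Section~\ref{sec:missing}.

\begin{lemma}[One Item]\label{lem:myerson}
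Let the value $y$ have finite support $A\subset\R_+$ with largest point
$\bar a$. There is a nondecreasing $\rho:A\to\R$, with
$\rho(\bar a)=\bar a>\rho(a)$ for $a<\bar a$, such that:
\begin{enumerate}
  \item[(i)] Every incentive compatible and individually rational one-item
  menu on $A$, with payments of either sign, has $\E P\le\E[\rho X]$.
  \item[(ii)] If $r$ is the least point of $A$ with $\rho(r)>c$, then
  $r\Pr[y\ge r]=\E[\rho(y)\ind{\rho(y)>c}]$.
  \item[(iii)] With $n$ independent buyers, award the item to a buyer with the
  largest positive $\rho$, break ties by any fixed priority order, and charge
  the winner her least winning report in $A$. This DSIC auction earns
  $\E\max_i\rho(y_i)_+$, and no BIC auction earns more.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:item}]
The function $W$ is convex and is invariant under permuting the buyers' flows.
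Averaging over permutations therefore gives a flow $\lambda$, shared by all
buyers, with $W\le\DRev$. By \eqref{eq:weak}, $W=\DRev$, so the given auction
satisfies (T1) and (T2) for this flow.

For a type $w$, let $(X_i,P_i)$ be the menu of buyer $i$ when all the others
report $w$, and put $\theta=\varphi(w)_+$. By (T2), $X_i^k(t)$ equals $1$ when
$\varphi^k(t)>\theta^k$ and $0$ when $\varphi^k(t)<\theta^k$. Together with
(T1), this gives
\begin{equation}\label{eq:profit}
  \E[P_i-\theta\cdot X_i]=\E[(\varphi-\theta)\cdot X_i]
  =\sum_k\E(\varphi^k-\theta^k)_+ ,
\end{equation}
where expectations are over her own type $t$. At the profile $(w,\dots,w)$,
feasibility, $n\ge2$ and (T2) show that for each item $k$,
\begin{equation}\label{eq:tie}
  X_i^k(w)<1\text{ for some }i,
  \qquad\text{and}\qquad
  X_i^k(w)>0\text{ for some }i\text{ if }\theta^k>0.
\end{equation}

\emph{Step 1: take $w=h=(h^1,\dots,h^m)$.}
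By \eqref{eq:vv}, $\varphi^k(t)\ge h^k$ whenever $t^k=h^k$, so $\theta\ge h$.
Individual rationality gives
$P_i(t)-\theta\cdot X_i(t)\le(t-\theta)\cdot X_i(t)\le0$ for every $t$. The
right side of \eqref{eq:profit} is nonnegative, so both sides vanish. Hence
$\varphi(t)\le\theta$ for all $t$, and $(h-\theta)\cdot X_i(h)=0$ for all $i$.
By \eqref{eq:tie}, the latter rules out $\theta^k>h^k$. We conclude that
\begin{equation}\label{eq:top}
  \varphi^k(t)\le h^k,\qquad\text{with equality when }t^k=h^k.
\end{equation}

\emph{Step 2: take $w=(a,h^{-j})$, for any item $j$ and any $a\in A^j$.}%
\footnote{The test type with $a=0$ is used by \citet{zuo}. Absorbing the other
items into the payment, as we do next, is a device of \citet{hn}.}
By \eqref{eq:top}, $\theta=(c,h^{-j})$ with $c=\varphi^j(w)_+$, and the right
side of \eqref{eq:profit} is $\E(\varphi^j-c)_+$. Abbreviate $\rho^j(t^j)$ to
$\rho$. For every buyer $i$ we claim that
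\begin{equation}\label{eq:chain}
  \E(\varphi^j-c)_+
  \le\E[(\rho-c)X_i^j]
  \le\E(\rho-c)_+
  \le\E[(\varphi^j-c)\ind{\rho>c}]
  \le\E(\varphi^j-c)_+ .
\end{equation}
The second and fourth inequalities hold pointwise.

For the first, fix $t^{-j}$. The one-item menu
$t^j\mapsto(X_i^j,\ P_i-t^{-j}\cdot X_i^{-j})$ is incentive compatible and
individually rational. Since the items are independent,
Lemma~\ref{lem:myerson}(i) gives
$\E[P_i-t^{-j}\cdot X_i^{-j}]\le\E[\rho X_i^j]$. Now use $t^{-j}\le h^{-j}$
and \eqref{eq:profit}.

For the third, both sides vanish if $\rho$ never exceeds $c$. Otherwise apply
Lemma~\ref{lem:identity} to the menu that offers only item $j$, at the price
$r$ of Lemma~\ref{lem:myerson}(ii). This gives
$\E[\rho\ind{\rho>c}]=r\Pr[t^j\ge r]\le\E[\varphi^j\ind{\rho>c}]$.

The two ends of \eqref{eq:chain} coincide, so all four inequalities are tight.
Tightness of the second shows that $X_i^j(w)=1$ for all $i$ if $\rho^j(a)>c$,
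and that $X_i^j(w)=0$ for all $i$ if $\rho^j(a)<c$. By \eqref{eq:tie}, the
first case is impossible and the second forces $c=0$. Thus $c=\rho^j(a)_+$.
Tightness of the fourth shows that $\varphi^j(t)\le c$ whenever
$\rho^j(t^j)\le c$, and in particular whenever $t^j=a$.

Since $j$ and $a$ were arbitrary, $\varphi^j(t)_+\le\rho^j(t^j)_+$ for all $t$
and $j$. Therefore
\[
  \SRev\le\DRev\le\BRev\le\E\sum_j\max_i\varphi^j(v_i)_+
  \le\E\sum_j\max_i\rho^j(v_i^j)_+=\SRev .
\]
Equality holds throughout. At the profile $(t,\dots,t)$, it gives
$\varphi^j(t)_+=\rho^j(t^j)_+$.
\end{proof}

The last case of the corollary needs its own argument. Separate selling
maximizes Myerson's virtual welfare, but Theorem~\ref{thm:main} applies only
to virtual values that come from flows on the full type space.

\begin{proposition}[{cf.\ \citealp[Theorem~3.2]{mikami}}]\label{prop:converse}
For $n\ge2$ buyers and i.i.d.\ values of finite support, $\DRev=\SRev$ implies
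$\BRev=\SRev$.
\end{proposition}

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:myerson}]
Let $q(r)=\Pr[y\ge r]$. Take the least concave majorant of the origin and the
points $(q(r),rq(r))$ for $r\in A$, and let $\rho(a)$ be its slope on
$[\Pr[y>a],q(a)]$. Then $\rho$ is nondecreasing and $\rho(\bar a)=\bar a$. The
other slopes are smaller, because the points with $r<\bar a$ lie strictly
below the line of slope $\bar a$ through the origin. By construction,
$rq(r)\le\E[\rho(y)\ind{y\ge r}]$. Equality holds when $r$ is the least point
of a level set of $\rho$, since $q(r)$ is then a corner or the right endpoint
of the majorant. This proves (ii).

In (i), incentive compatibility makes $X$ nondecreasing. Write
$X(y)=\sum_{r\le y}d_r$ with $d_r\ge0$. Individual rationality at the lowest
value and the adjacent downward constraints give $P(y)\le\sum_{r\le y}rd_r$.
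Hence $\E P\le\sum_rd_r\,rq(r)\le\E[\rho X]$.

For (iii), the upper bound follows by applying (i) to the interim menus. In
the stated auction, a buyer who can win faces a posted price that is the least
point of a level set of $\rho$. By (ii), the bound is attained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The plan is that of \citet{mikami}: break ties for one item using the reports
for another, and then reduce to one buyer. If $m=1$, use
Lemma~\ref{lem:myerson}(iii). If the support $A$ is a single point, separate
selling extracts the whole surplus. Otherwise let $a<\bar a$ be the two
largest points of $A$, and let $\delta$ be the smallest gap in $A$.

\emph{Case 1: $\rho(a)>0$.} We show that $\DRev>\SRev$, so this case cannot
occur. The \emph{base} auction for an item is that of
Lemma~\ref{lem:myerson}(iii), with ties going to the lowest index. The
\emph{linked} auction for item $1$ is the same, except that the base winner of
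item $2$, if there is one, moves to the front of the priority order. Define
the linked auction for item $2$ symmetrically. Choose $\varepsilon>0$ with
$\varepsilon\bar a\le(1-\varepsilon)\delta$. Sell each of items $1$ and $2$ by
its linked auction with probability $\varepsilon$, and use base auctions in
all other cases. The priority order for an item is independent of the values
for that item, so truthful reports yield revenue $\SRev$.

This auction is DSIC. Fix the opponents' reports. Each base auction is then a
posted price in $A\cup\{\infty\}$. The linked auction for item $1$ is also a
posted price. It depends on the buyer's report only through whether she wins
the base auction for item $2$, and it is weakly lower if she does. To lower it
by lying, she must win that base auction at a price at least $\delta$ above
her value. This costs at least $(1-\varepsilon)\delta$ and gains at most
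$\varepsilon\bar a$. The same holds with the two items exchanged. A truthful
buyer never pays more than her value.

Now consider buyer $n$ when all the others report $(a,\dots,a)$. All her base
prices are $\bar a$. A linked price is
$b=\min\{r\in A:\rho(r)=\rho(a)\}<\bar a$ if she reports $\bar a$ for the other
item of the pair, and is $\bar a$ otherwise. So a type with $t^1=t^2=\bar a$
has utility $2\varepsilon(\bar a-b)$, and obtains at most
$\varepsilon(\bar a-b)$ from any report that lowers one of these two
coordinates. In this one menu, add $\varepsilon(\bar a-b)$ to the payment of
every report with $t^1=t^2=\bar a$. The menu stays truthful, and the revenue
now exceeds $\SRev$.

\emph{Case 2: $\rho(a)\le0$.} Here $\rho(y)_+=\bar a\ind{y=\bar a}$, and
separate selling sells only at the price $\bar a$. With positive probability,
no opponent of buyer $1$ reports $\bar a$ for any item. On this event the
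opponents receive nothing, so we may offer buyer $1$ any truthful menu instead
and the auction stays DSIC. Since $\DRev=\SRev$, no truthful menu earns more
than $m\bar a\Pr[y=\bar a]$. Lemma~\ref{lem:bayes} for one buyer then gives a
flow with $\sum_j\E\varphi^j_+\le m\bar a\Pr[y=\bar a]$. By \eqref{eq:vv},
$\varphi^j(t)\ge\bar a$ when $t^j=\bar a$, so
$\varphi^j(t)_+=\bar a\ind{t^j=\bar a}=\rho(t^j)_+$. Giving this flow to all
$n$ buyers yields $\BRev\le W=\SRev$.
\end{proof}

\section{Future Work}

The proof of Theorem~\ref{thm:item} needs identical buyers in order to create
the ties in \eqref{eq:tie}, and it needs every profile of identical reports to
have positive probability. It therefore does not cover non-identical buyers or
continuous distributions, the two extensions proposed by \citet{zuo}.

\begin{thebibliography}{9}

\bibitem[Cai et~al.(2016)]{cdw}
Yang Cai, Nikhil R. Devanur, and S. Matthew Weinberg.
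\newblock A duality-based unified approach to Bayesian mechanism design.
\newblock In \emph{STOC}, 2016. Full version: arXiv:1812.01577.

\bibitem[Elkind(2007)]{elkind}
Edith Elkind.
\newblock Designing and learning optimal finite support auctions.
\newblock In \emph{SODA}, 2007.

\bibitem[Hart and Nisan(2017)]{hn}
Sergiu Hart and Noam Nisan.
\newblock Approximate revenue maximization with multiple items.
\newblock \emph{Journal of Economic Theory}, 172:313--347, 2017.

\bibitem[Jiang et~al.(2026)]{jpw}
Yanchen Jiang, David C. Parkes, and Tonghan Wang.
\newblock Duality for optimal multi-item, multi-bidder auction design: Revenue
certificates through deep learning.
\newblock arXiv:2606.10112, 2026.

\bibitem[Mikami(2026)]{mikami}
Sho Mikami.
\newblock Optimality of separate selling with finite-support values.
\newblock arXiv:2611.06101, 2026.

\bibitem[Myerson(1981)]{myerson}
Roger B. Myerson.
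\newblock Optimal auction design.
\newblock \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Yao(2016)]{yao}
Andrew Chi-Chih Yao.
\newblock On solutions for the maximum revenue multi-item auction under
dominant-strategy and Bayesian implementations.
\newblock arXiv:1607.03685, 2016.

\bibitem[Yin(2026)]{yin}
Zihang Yin.
\newblock Optimal multi-item auctions and the cost of dominant strategies.
\newblock arXiv:2612.20462, 2026.

\bibitem[Zuo(2017)]{zuo}
Song Zuo.
\newblock Generalizing virtual values to multidimensional auctions: a
non-Myersonian approach.
\newblock arXiv:1711.10922, 2017.

\end{thebibliography}

\end{document}
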